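# How Often Must the Cumulative Loss Be Convex? Minimax Regret under Intermittent Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz losses on a Euclidean ball in $d$ dimensions, the optimal regret is of order $\sqrt T$ when the cumulative loss is convex after every round, and of order $\sqrt{dT}$ when it need never be convex. We determine what happens in between, when convexity is promised only at certain checkpoints. Let the age of a round be the time since the previous checkpoint. For every set of checkpoints, we show that the minimax regret is $\Theta(\sqrt{T+A})$, where $A$ is the sum of the $d$ largest ages. In particular, $\Theta(d)$ checkpoints are necessary and sufficient for dimension-free regret, however long the game lasts. We extend the characterization to checkpoints with growing strong convexity. One algorithm attains all of these rates without advance knowledge of the horizon, the checkpoints, or the curvature. It is a multiscale form of exponential weights that overweights the losses received since the last checkpoint and gradually reduces the extra weight. The upper and lower bounds agree up to universal constants.

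## 1 Introduction

Convexity affects both how regret grows with the horizon $T$ and how it grows with the dimension $d$. In Euclidean geometry, convex Lipschitz losses admit regret $O(\sqrt T)$ (Zinkevich, 2003), and strongly convex ones admit $O(\log T)$ (Hazan et al., 2007). Neither bound involves $d$. For non-convex Lipschitz losses, exponential weights gives $\tilde O(\sqrt{dT})$ (Maillard and Munos, 2010; Krichene et al., 2015).

Charikar, Pabbaraju and Tewari (2026) connect these regimes through the curvature of the *cumulative* loss $F_t=f_1+\dots+f_t$. Their analysis of Follow-the-Perturbed-Leader (FTPL) charges each round the smaller of two prices. One is dimension-free, but is available only if $F_t$ is strongly convex at that very round. The other is always available and is polynomial in $d$. Their lower bound concerns $d=1$ and sequences that never lose convexity. Yet a sum of non-convex terms may be convex only now and then, for example after a complete batch of data or a periodic dose of regularization. This suggests a question:

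> *How often must the cumulative loss be convex for the learner to avoid paying for the dimension?*

Suppose that it is convex once every $n$ rounds. Following the regularized leader of the last convex prefix gives regret $O(\sqrt{nT})$, and ignoring convexity gives roughly $\sqrt{dT}$. One might expect the smaller of these to be optimal, in which case convexity would be needed in a constant fraction of the rounds. We show that the correct rate is

$$\Theta\Big(\sqrt{T+n\min\{d,T\}}\Big).$$

Thus $d$ evenly spaced moments of convexity are enough. For $T\ge d^2$ and $n=T/d$, this improves on both baselines by a factor of $\sqrt d$.

The reason is that dimensions get used up. An adversary can exploit a direction during a lapse of convexity. Restoring convexity without rewarding the learner then leaves extra curvature in that direction, which makes the direction less profitable afterwards.

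The paper makes three contributions.

- **An algorithm that carries convexity through lapses.** For a long time after each checkpoint, its amortized price per round is dimension-free, even though the intervening losses are arbitrary Lipschitz functions (Theorem 1).
- **Online tuning.** Its parameters can be chosen from past information at a constant-factor cost (Theorem 2).
- **A matching lower bound.** The resulting guarantee is optimal in every dimension, for every set of checkpoints, and for every non-decreasing curvature sequence with suitably bounded increments (Theorem 4).

These results concern the optimal regret. We do not claim that the algorithm is efficient given an optimization oracle.

## 2 Related Works

**Cumulative Curvature.** Bartlett et al. (2007) adapt to the accumulated curvature of convex losses, and Abernethy et al. (2008) prove the basic minimax lower bounds. The closest work to ours is Charikar et al. (2026), who allow non-convex summands and define minimax regret for a prescribed curvature sequence. We adopt that viewpoint, and we use their one-dimensional lower bound for one part of ours. Garber et al. (2020) and Sherman et al. (2021) also study non-convex losses with a convex sum, but assume smoothness and a random order.

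**Online Non-Convex Optimization.** Worst-case guarantees are known given a sampling oracle (Maillard and Munos, 2010; Krichene et al., 2015) or an optimization oracle (Agarwal et al., 2019; Suggala and Netrapalli, 2020). All of them multiply the dependence on $T$ by a power of $d$. We know of no earlier analysis of how intermittent convexity affects this factor.

**Multiscale Gibbs Distributions.** Using a different temperature at each scale is a form of chaining; see Gaillard and Gerchinovitz (2015), Coester and Lee (2019), and especially Asadi and Abbe (2020). Concentration of strongly log-concave Gibbs measures is used by Gopi et al. (2022) for private optimization. Our variation of an exponent along a heat flow is modeled on Gross's (1975) proof of hypercontractivity. Backward heat equations also underlie other regret potentials (Harvey et al., 2020). One auxiliary lemma uses multiscale expert aggregation in the manner of Bubeck et al. (2017), Foster et al. (2017) and Chen et al. (2021).

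## 3 Reheated Exponential Weights

**Problem Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter at most $1$. The losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$ are $1$-Lipschitz and fixed in advance. In round $t$, the learner draws $x_t\in\mathcal X$ and then observes $f_t$. With $F_t=\sum_{i\le t}f_i$ and $F_0=0$,

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{\mathcal X}F_T .$$

Charikar et al. work with $\ell_1$ and $\ell_\infty$. We use the Euclidean norm $|\cdot|$ throughout, so that the convex rates are dimension-free. For Lipschitz constant $L$ and diameter $D$, measure regret in units of $LD$ and curvature in units of $L/D$. The letter $C$ denotes universal constants.

**Checkpoints.** For $s\ge0$, a function $F$ is $s$-strongly convex if $F-\frac s2|\cdot|^2$ is convex. In particular, $s=0$ means convex. A *profile* $\Pi$ consists of a set of *checkpoints* $U\subseteq\{0,\dots,T\}$ containing $0$, and a non-decreasing sequence $(s_u)_{u\in U}$ with $s_0=0$. The losses *obey* $\Pi$ if $F_u$ is $s_u$-strongly convex for each $u\in U$. Nothing is assumed at other times. The learner finds out whether $u\in U$, and the value $s_u$, only after round $u$.

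**Ages.** Let $u(t)$ be the last checkpoint strictly before $t$. The *age* of round $t$ is $a_t=t-u(t)$. The rounds sharing a value of $u(t)$ form a *block*. For a set $I$ of rounds, define

$$A(I)=\text{the sum of the }\min\{d,|I|\}\text{ largest ages in }I,\qquad B(I)=|I|+A(I).$$

Both set functions are monotone and subadditive.

**The Gibbs Chain.** Fix $\lambda,\tau>0$ and an integer $J\ge1$. Put $\tau_j=2^{-j}\tau$ and $v_j=8^{-j}\tau/\lambda$. Given a continuous $H:\mathcal X\to\mathbb R$, let $H^{(J)}$ equal $H$ on $\mathcal X$ and $+\infty$ elsewhere. For $j=J,\dots,1$, define

$$H^{(j-1)}(y)=-\tau_j\log \mathbb E_{y'\sim N(y,v_jI)}\,e^{-H^{(j)}(y')/\tau_j},\qquad 
\Phi(H)=-\tau\log\int \frac{e^{-H^{(0)}(y)/\tau}}{(2\pi v_0)^{d/2}}\,dy. \tag{1}$$

Draw $y_0$ with density proportional to $e^{-H^{(0)}/\tau}$. For $j=1,\dots,J$, draw $y_j$ from $N(y_{j-1},v_jI)$ reweighted by $e^{-H^{(j)}/\tau_j}$. We write $P^H$ for the law of this chain, whose output is $y_J\in\mathcal X$, and $P^Hf=\mathbb E f(y_J)$.

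> **Algorithm 1: Reheated Exponential Weights**
>
> **Input:** a checkpoint $u_0$, a Lipschitz regularizer $R$, a curvature $\lambda>0$, and a budget $b\ge2$.
>
> 1. Set $n=b/d$, $\tau=256\pi n/\lambda$, and $\theta_a=\min\{\frac12,\frac14+\frac a{4n}\}$. Choose $J$ to satisfy (6).
> 2. In each round $t>u_0$, put $u=u(t)$ and play the output of $P^H$, where
> $$H=F_u+R+\frac{F_{t-1}-F_u}{\theta_{a_t}}.$$

The losses of the current block therefore carry a weight that falls from $4$ towards $2$, and becomes $1$ at the next checkpoint.

**Theorem 1 (Regret with a Fixed Budget).** *Let $H_t=F_t+R$ and $I=\{u_0+1,\dots,t_1\}$. Suppose that $B(I)\le b$ and that $H_{u(t)}$ is $\lambda$-strongly convex for all $t\in I$. Let $c$ minimize $H_{u(t_1)}$. Then Algorithm 1 satisfies, for every $x\in\mathcal X$,*

$$\sum_{t\in I}\mathbb Ef_t(x_t)\le H_{t_1}(x)-\min H_{u_0}-\frac\lambda4|x-c|^2+\frac{Cb}\lambda .$$

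The full proof is in Appendix A.

**Proof Sketch.** At a checkpoint, every step of the chain is strongly log-concave. Lipschitz functions then have small variance, and a round costs $O(1/\lambda)$. Later in the block, log-concavity may fail entirely. However, the variance can be large only if the current chain has moved far from the checkpoint chain. A round costs about $(1+\mathcal D/\tau)/\lambda$, where $\mathcal D$ is a weighted relative entropy between the two chains.

We do not try to keep $\mathcal D$ small. Raising $\theta$ by $1/(4n)$ earns the learner about $\mathcal D/(4n)$ in potential, which cancels the extra cost when $\tau$ is of order $n/\lambda$. At the next checkpoint, $\theta$ is reset for free. The dimension enters only through the cost $O(d\tau)$ of smoothing, which is paid once for the whole run. Finally, a round of age $a>n$ costs $O(a/\lambda)$, and there are fewer than $d$ such rounds. ∎

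The multiple scales only remove a logarithm. Remark 8 gives a version that draws one sample per round from an ordinary exponential-weights density.

### 3.1 Choosing the parameters online

Fix a regularization strength $\gamma\in\{1,2,4,\dots\}$. The *level* of round $t$ is the largest power of two not exceeding $\max\{\gamma,s_{u(t)}\}$. Let $I_\lambda(\gamma)$ be the set of rounds of level $\lambda$, and define

$$V_t(\gamma)=\sum_\lambda\frac{B(I_\lambda(\gamma)\cap[t])}{\lambda},\qquad \mathrm{OPT}_T=\min_{\gamma\in\{1,2,4,\dots\}}\big[\gamma+V_T(\gamma)\big]. \tag{2}$$

If every round is a checkpoint, then $|I|\le B(I)\le2|I|$, and (2) has the form of the one-dimensional benchmark of Charikar et al. In general, each doubling of the curvature gives the adversary a fresh allowance of $d$ rounds that are charged according to their age.

**Theorem 2 (Online Tuning).** *There is an algorithm, given only $\mathcal X$ in advance, such that $\mathbb E[\mathrm{Regret}_T]\le C\cdot\mathrm{OPT}_T$ for every horizon, every profile, and every loss sequence obeying that profile.*

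The algorithm uses the least $\gamma$ with $V_t(\gamma)\le\gamma$, and restarts Algorithm 1 when a parameter must grow. A restart may fall due in the middle of a block, where no convex reference is available. The negative quadratic term in Theorem 1 pays for finishing that block by other means.

**Corollary 3 (Rates under Intermittent Curvature).** *The following hold with universal implied constants.*

1. *If all $s_u=0$, then $\mathrm{OPT}_T=\Theta\big(\sqrt{T+A([T])}\big)$.*
2. *If, in addition, the checkpoints are the multiples of some $n\le T$, then $\mathrm{OPT}_T=\Theta\big(\sqrt{T+n\min\{d,T\}}\big)$.*
3. *If all $s_u=0$ and $T\ge d$, the least value of $\mathrm{OPT}_T$ over profiles with $k$ blocks is $\Theta\big(\sqrt{T(1+d/k)}\big)$.*
4. *Let $s_u=\mu u$ with $\mu>0$, and let the checkpoints be $0$ and the numbers $\lceil(1+\varepsilon)^i\rceil$, where $0<\varepsilon\le1$. For $T$ large enough in terms of $d,\varepsilon,\mu$,*
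$$\mathrm{OPT}_T=\Theta\Big(\frac{1+\varepsilon d}{\mu}\log T\Big).$$

By the last part, $d$ strongly convex checkpoints per doubling of time recover the classical dimension-free logarithmic rate. If $F_t$ is non-convex at all other times, the bound of Charikar et al. remains of order $\sqrt T$ on these sequences.

## 4 Lower Bound

Let $\mathcal X$ now be the ball of radius $1/2$ around the origin. Define

$$\mathfrak R_T(\Pi)=\inf_{\text{algorithms}}\ \sup_{f_{1:T}\text{ obeying }\Pi}\mathbb E[\mathrm{Regret}_T],$$

where the algorithm may know $\Pi$ in advance.

**Theorem 4 (Profile-specific Lower Bound).** *For all $d,T\ge1$ and every profile with $s_{u'}-s_u\le2^{-12}(u'-u)$ for consecutive checkpoints $u<u'$,*

$$\mathfrak R_T(\Pi)\ge \mathrm{OPT}_T/C .$$

Some growth restriction is necessary, since Lipschitzness forces $s_u\le2u$. The restriction is vacuous when all $s_u=0$. Theorems 2 and 4 give $\mathfrak R_T(\Pi)=\Theta(\mathrm{OPT}_T)$, so every rate in Corollary 3 is minimax optimal, with $\mu\le2^{-12}$ in part 4. Part 3 answers the opening question: regret $O(\sqrt T)$ requires $\Omega(d)$ checkpoints, and $d$ of them suffice.

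The proof, in Appendix B, distributes the $d$ coordinates among the longest blocks of each level. In a block of length $N$ that owns $m$ coordinates, the adversary places $2^m$ smooth bumps around the current minimizer and moves their heights by random walks. This lowers the minimum by order $Nm/\lambda$. The rest of the block restores convexity by adding a non-negative function that vanishes at the new minimizer. The learner cannot profit from this repair.

## 5 Conclusion

We characterized the minimax regret when the cumulative loss is convex, or strongly convex, only at checkpoints. At each level of curvature, the price of non-convexity is set by the $d$ oldest rounds. Two questions remain open. The first is whether the same rates are attainable with the linearly perturbed optimization oracle used by FTPL. The second is the sharp dependence on $d$ when the promised curvature may decrease from one checkpoint to the next.

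## A Proofs from Section 3

Call a density *$w$-log-concave* if it is proportional to $\exp(-|y|^2/(2w)-h(y))$ for a convex $h$, which may take the value $+\infty$. We use three standard facts.

- **(F1)** The convolution of a $w$-log-concave density with $N(0,w'I)$ is $(w+w')$-log-concave (Brascamp and Lieb, 1976).
- **(F2)** Under a $w$-log-concave density, a centered $1$-Lipschitz function $\Delta$ satisfies $\mathbb Ee^{\alpha\Delta}\le e^{\alpha^2w/2}$ for all real $\alpha$ (see Ledoux, 2001). Hence $\mathbb E\Delta^2\le w$. Averaging over $\alpha\sim N(0,1/(2w))$ also gives $\mathbb Ee^{\Delta^2/(4w)}\le\sqrt2$.
- **(F3)** For a probability measure $q$ and a measure $p$, we have $\int h\,dq\le \mathrm{KL}(q\|p)+\log\int e^h\,dp$, by Jensen's inequality.

### A.1 Properties of the Gibbs chain

The functional $\Phi$ is monotone and commutes with adding constants. It is finite by Lemma 5 below. Let $f$ be continuous on $\mathcal X$. Differentiating one step of (1) along $H+\alpha f$ gives

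$$\dot H^{(j-1)}=\mathbb E[\dot H^{(j)}\mid y_{j-1}],\qquad \ddot H^{(j-1)}=\mathbb E[\ddot H^{(j)}\mid y_{j-1}]-\tau_j^{-1}\mathrm{Var}(\dot H^{(j)}\mid y_{j-1}).$$

Here $H^{(-1)}=\Phi(H)$, and conditioning on $y_{-1}$ is vacuous. All these derivatives are bounded, which justifies differentiating under the integrals. At $\alpha=0$ we obtain

$$\frac d{d\alpha}\Phi(H+\alpha f)=P^Hf,\qquad 
-\frac{d^2}{d\alpha^2}\Phi(H+\alpha f)=\sum_{j=0}^J\frac1{\tau_j}\mathbb E\,\mathrm{Var}\big(\mathbb E[f(y_J)\mid y_j]\ \big|\ y_{j-1}\big), \tag{3}$$

with all expectations under $P^H$. In particular, $\Phi$ is concave.

For two functions $H$ and $K$, let $P_j^H$ and $P_j^K$ be the conditional laws of $y_j$ given $y_{j-1}$. Put $k_j=\mathbb E_{P^H}\mathrm{KL}(P_j^H\|P_j^K)$. By (1),

$$\tau_j\log\frac{dP^H_j}{dP^K_j}=(K^{(j)}-H^{(j)})(y_j)-(K^{(j-1)}-H^{(j-1)})(y_{j-1}).$$

Summing over $j$ and taking expectations yields

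$$\mathcal D(H,K):=\sum_{j=0}^J\tau_jk_j=\Phi(H)+P^H(K-H)-\Phi(K). \tag{4}$$

**Lemma 5 (Cost of Smoothing).** *If $K$ is $\lambda$-strongly convex, then $\Phi(K)\ge\min K-d\tau$. If $H$ is $M$-Lipschitz and $v_J\le1$, then*

$$\Phi(H)\le\min H+4d\tau+M\sqrt{v_J}+\tau_JC_{\mathcal X},\qquad C_{\mathcal X}=\frac12+\log\frac{(2\pi)^{d/2}}{\mathrm{vol}\,\mathcal X}.$$

*Proof.* Define $\kappa_J=\lambda$ and $1/\kappa_{j-1}=1/\kappa_j+v_j/\tau_j$. Since $v_j/\tau_j=4^{-j}/\lambda$,

$$\kappa_j\ge3\lambda/4\quad\text{for all }j. \tag{5}$$

Let $c$ minimize $K$. The inequality $K^{(j)}(y)\ge\min K+\frac{\kappa_j}2|y-c|^2$ holds for $j=J$, and a Gaussian integral passes it from $j$ to $j-1$. Hence $\Phi(K)\ge\min K-\frac{d\tau}2\log\frac43$.

For the upper bound, let $x^*$ minimize $H$. Apply (F3) at each step of (1), with $q_j=N(x^*,v_jI)$ for $j<J$, and with $q_J$ uniform on $x^*+\sqrt{v_J}(\mathcal X-x^*)\subseteq\mathcal X$. The entropy term at step $0$ is $-d/2$. At a step $1\le j<J$, its average over $y_{j-1}\sim q_{j-1}$ is $dv_{j-1}/(2v_j)=4d$. At step $J$, that average is at most $4d+C_{\mathcal X}$. Finally, $\int H\,dq_J\le\min H+M\sqrt{v_J}$ and $\sum_{j\ge1}\tau_j\le\tau$. ∎

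Algorithm 1 takes $M=\mathrm{Lip}(R)+u_0+2b$ and any $J\ge1$ with

$$v_J\le1,\qquad M\sqrt{v_J}+\tau_JC_{\mathcal X}\le d\tau. \tag{6}$$

**Lemma 6 (Stability Relative to a Convex Reference).** *Let $K$ be $\lambda$-strongly convex, $H$ continuous, and $f$ $1$-Lipschitz. With $\mathcal D=\mathcal D(H,K)$,*

$$\text{(a)}\ \ |P^Hf-P^Kf|\le\sqrt{6\mathcal D/\lambda},\qquad\text{(b)}\ \ -\frac{d^2}{d\alpha^2}\Phi(H+\alpha f)\Big|_{\alpha=0}\le\frac{16}\lambda\Big(1+\frac{\mathcal D}\tau\Big).$$

*Proof.* By (F1), $K^{(j)}$ is $\kappa_j$-strongly convex. So $P^K_j$ is $v_j$-log-concave for $j\ge1$, and $P_0^K$ is $2v_0$-log-concave by (5).

Let $\varphi_j(y)=\mathbb E_{P^K}[f(y_J)\mid y_j=y]$ and $\varphi_{-1}=P^Kf$. We claim that each $\varphi_j$ is $1$-Lipschitz. This holds for $\varphi_J=f$. If it holds for some $j\ge1$, then for every unit vector $e$,

$$\langle e,\nabla\varphi_{j-1}(y)\rangle=v_j^{-1}\,\mathrm{Cov}_{P^K}\big(\varphi_j(y_j),\langle e,y_j\rangle\mid y_{j-1}=y\big)\le1$$

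by Cauchy–Schwarz and (F2). This proves the claim.

Put $\Delta_j=\varphi_j(y_j)-\varphi_{j-1}(y_{j-1})$. Under $P^K_j$, it satisfies (F2) with $w=2v_j$. Apply (F3), conditionally on $y_{j-1}$, to $\alpha\Delta_j$ with the best $\alpha$, and to $\Delta_j^2/(8v_j)$. Averaging under $P^H$ gives

$$|\mathbb E_{P^H}\Delta_j|\le2\sqrt{v_jk_j},\qquad \mathbb E_{P^H}\Delta_j^2\le8v_j\big(k_j+\tfrac12\big).$$

Since $\sum_j\Delta_j=f(y_J)-P^Kf$ and $\sum_jv_j/\tau_j\le4/(3\lambda)$, part (a) follows from Cauchy–Schwarz.

For (b), the $j$-th expected variance in (3) is at most

$$\mathbb E_{P^H}\big(f(y_J)-\varphi_{j-1}(y_{j-1})\big)^2=\mathbb E_{P^H}\Big(\sum_{i\ge j}\Delta_i\Big)^2\le2\sum_{i\ge j}2^{i-j}\,\mathbb E_{P^H}\Delta_i^2 .$$

Using $i+1\le2^i$, the sum in (3) is therefore at most

$$\frac2\tau\sum_i(i+1)2^i\,\mathbb E_{P^H}\Delta_i^2\le\frac{16}\lambda\sum_i2^{-i}\big(k_i+\tfrac12\big)\le\frac{16}\lambda\Big(1+\frac{\mathcal D}\tau\Big).\qquad∎$$

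### A.2 Proof of Theorem 1

Fix a block of the run, starting after checkpoint $u$. Put $K=H_u$ and $G_a=F_{u+a}-F_u$, and define

$$\Psi(G,\theta)=\theta\big[\Phi(K+G/\theta)-\Phi(K)\big].$$

Then $\Psi(0,\theta)=0$. By (3) and (4),

$$\partial_\theta\Psi(G,\theta)=\mathcal D(K+G/\theta,K)\ge0. \tag{7}$$

**Lemma 7 (One Round).** *In round $t=u+a$,*

$$\mathbb Ef_t(x_t)\le\Psi(G_a,\theta_a)-\Psi(G_{a-1},\theta_{a-1})+\begin{cases}64\pi/\lambda,&a\le n,\\ 48a/\lambda,&a>n.\end{cases}$$

*Proof.* Let $\psi(\alpha,\theta)=\Psi(G_{a-1}+\alpha f_t,\theta)$, and denote partial derivatives by subscripts. By (3), $\psi$ is concave in $\alpha$ and $\mathbb Ef_t(x_t)=\psi_\alpha(0,\theta_a)$.

**Case $a\le n$.** Here $\delta:=\theta_a-\theta_{a-1}=1/(4n)=64\pi/(\lambda\tau)$. For $\theta\ge1/4$ and every real $\alpha$, Lemma 6(b) and (7) give $-\psi_{\alpha\alpha}\le\frac{64}\lambda(1+\psi_\theta/\tau)$. Equivalently,

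$$\delta\psi_\theta+\pi\psi_{\alpha\alpha}\ge-64\pi/\lambda .$$

Let $\xi\sim N(0,2\pi)$. The derivatives $\psi_\alpha$ and $\psi_{\alpha\alpha}$ are bounded, and $\psi_\theta$ grows at most linearly in $\alpha$. Gaussian integration by parts therefore gives

$$\frac d{dw}\,\mathbb E\,\psi(\sqrt w\,\xi,\theta_{a-1}+w\delta)=\mathbb E[\delta\psi_\theta+\pi\psi_{\alpha\alpha}].$$

Integrating over $w\in[0,1]$,

$$\mathbb E\,\psi(\xi,\theta_a)\ge\psi(0,\theta_{a-1})-64\pi/\lambda. \tag{8}$$

The function $\zeta(\alpha)=\psi(0,\theta_a)+\alpha\psi_\alpha(0,\theta_a)-\psi(\alpha,\theta_a)$ is convex, non-negative, and zero at $0$. The positive part $\xi_+$ has mean $1$, so

$$\zeta(1)\le\mathbb E\zeta(\xi_+)\le\mathbb E\zeta(\xi)=\psi(0,\theta_a)-\mathbb E\,\psi(\xi,\theta_a).$$

This says that $\psi_\alpha(0,\theta_a)\le\psi(1,\theta_a)-\mathbb E\,\psi(\xi,\theta_a)$. Substituting (8) completes this case.

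**Case $a>n$.** Let $G$ be either $G_{a-1}$ or $G_a$, both of which are $a$-Lipschitz. Put $H=K+G/\theta_a$ and $\mathcal D=\mathcal D(H,K)$. Concavity gives $\Phi(H)-\Phi(K)\le P^KG/\theta_a$. By (4) and Lemma 6(a),

$$\mathcal D\le(P^KG-P^HG)/\theta_a\le4a\sqrt{6\mathcal D/\lambda}.$$

Thus $\mathcal D\le96a^2/\lambda$, and $|P^Hf_t-P^Kf_t|\le24a/\lambda$. Using both choices of $G$, and then concavity,

$$\psi_\alpha(0,\theta_a)\le\psi_\alpha(1,\theta_a)+48a/\lambda\le\psi(1,\theta_a)-\psi(0,\theta_a)+48a/\lambda .$$

Finally, $\psi(0,\theta_a)\ge\psi(0,\theta_{a-1})$ by (7). ∎

We now sum Lemma 7 over $I$. Since $A(I)\le b=dn$, fewer than $d$ rounds have age greater than $n$, and their ages total at most $A(I)$. The error terms thus sum to at most $64\pi b/\lambda$.

Within each block, the potential terms telescope. Write $G$ for the sum of the block's losses in $I$. By (7), a block from $u$ to $u'$ other than the last contributes at most $\Psi(G,1)=\Phi(H_{u'})-\Phi(H_u)$. The last block, with $u=u(t_1)$ and $G=F_{t_1}-F_u$, contributes at most $\Psi(G,\frac12)$. By Lemma 5 and (6), the total is at most

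$$\tfrac12\Phi(H_u+2G)+\tfrac12\Phi(H_u)-\Phi(H_{u_0})\le H_{t_1}(x)-\tfrac12\big(H_u(x)-\min H_u\big)-\min H_{u_0}+6d\tau .$$

Strong convexity gives $H_u(x)-\min H_u\ge\frac\lambda2|x-c|^2$, and $d\tau=256\pi b/\lambda$. This proves Theorem 1. ∎

**Remark 8.** One may instead let $P^H$ have density proportional to $e^{-H/\tau}$ on $\mathcal X$, with $\Phi(H)=-\tau\log\big(\int_{\mathcal X}e^{-H/\tau}/\mathrm{vol}\,\mathcal X\big)$. Lemmas 6 and 7 hold unchanged. Shrinking $\mathcal X$ towards a minimizer by the factor $\tau/(\tau+M)$ shows that $0\le\Phi(H)-\min H\le\tau+d\tau\log(1+M/\tau)$. So Theorem 1 holds for this simpler sampler with $Cb/\lambda$ multiplied by $\log(2+M/\tau)$.

### A.3 Proof of Theorem 2

We first give the strategy that finishes an interrupted block. Write $\beta(N)=N\min\{N,d\}$. A block $Z$ of length $N$ satisfies $\beta(N)/2\le B(Z)\le2\beta(N)$.

**Lemma 9.** *For any $c\in\mathcal X$ and $\lambda>0$, there is a strategy such that, for all $1$-Lipschitz losses, all $N$ and all $x\in\mathcal X$,*

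$$\sum_{t=1}^N\big(\mathbb Ef_t(x_t)-f_t(x)\big)\le\frac\lambda4|x-c|^2+C\min\Big\{\frac{\beta(N)}\lambda,\sqrt{\beta(N)}\Big\}.$$

*Proof.* Consider first an epoch of at most $m$ rounds. Put $\beta=\beta(m)$, $r=\min\{1,\sqrt\beta/\lambda\}$ and $r_i=2^ir$, for $i$ from $0$ up to the first index with $r_i\ge1$.

Expert $i$ runs Algorithm 1 on $\mathcal X_i=\{x\in\mathcal X:|x-c|\le r_i\}$, treating the epoch as a fresh game whose only checkpoint is $0$. It uses curvature $\sqrt\beta/r_i$, regularizer $\frac{\sqrt\beta}{2r_i}|x-c|^2$, and budget $2\beta$. By Theorem 1, its regret against $\mathcal X_i$ is at most $Cr_i\sqrt\beta$ throughout the epoch.

Let $\ell_{t,i}\in[-r_i,r_i]$ be the expected loss of expert $i$ minus $f_t(c)$, and put $\eta_i=1/(2r_i\sqrt m)$. We follow expert $i$ with probability $p_{t,i}$, where

$$p_{1,i}\propto4^{-i},\qquad p_{t+1,i}=p_{t,i}(1-\eta_i\ell_{t,i})e^{\eta_i\nu_t},$$

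and $\nu_t$ is chosen to normalize $p_{t+1}$. From $e^{-z}\ge1-z$ we get

$$\langle p_t,\ell_t\rangle\le\nu_t+\sum_i(p_{t,i}-p_{t+1,i})/\eta_i .$$

The final weights are at most $1$, and $\log(1-z)\ge-z-z^2$ for $|z|\le\frac12$. Hence, for every $i$,

$$\sum_t\nu_t\le\sum_t\ell_{t,i}+\eta_imr_i^2+\eta_i^{-1}\log(1/p_{1,i}).$$

As $\sum_ip_{1,i}/\eta_i\le4r\sqrt m$, our regret to expert $i$ is at most $C(1+i)r_i\sqrt m$.

Let $w=|x-c|\le1$, and take the least $i$ with $r_i\ge w$. The epoch's regret against $x$ is at most $C(1+i)r_i\sqrt\beta$. If $\sqrt\beta\ge\lambda$, then $i=0$ and this is $C\sqrt\beta$. Otherwise we use $(1+i)r_i\le r+6w^{3/2}r^{-1/2}$, which gives the bound

$$C\big(\beta/\lambda+(\lambda w^2)^{3/4}(\beta/\lambda)^{1/4}\big).$$

Now run epochs of lengths $m=1,2,4,\dots$. Every epoch begun by round $N$ has $m\le N$, and $\beta(2m)\ge2\beta(m)$, so the bounds sum geometrically. Epochs of the first kind occur only if $\sqrt{\beta(N)}\ge\lambda$, and they total at most $C\sqrt{\beta(N)}$. With $\beta'=\min\{\beta(N),\lambda^2\}$, those of the second kind total at most

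$$C\big(\beta'/\lambda+(\lambda w^2)^{3/4}(\beta'/\lambda)^{1/4}\big)\le\lambda w^2/4+C\beta'/\lambda,$$

by Young's inequality. Both totals have the required form. ∎

Let $\gamma_t$ be the least $\gamma\in\{1,2,4,\dots\}$ with $V_t(\gamma)\le\gamma$. It is non-decreasing in $t$ and is known before round $t$.

**Claim 10.** *We have $\gamma_T/6\le V_T(\gamma_T)\le\gamma_T$ and $\gamma_T/2\le\mathrm{OPT}_T\le2\gamma_T$.*

*Proof.* Doubling $\gamma$ merges levels $\gamma$ and $2\gamma$ and leaves the others unchanged. Subadditivity and monotonicity of $B$ give $V_T(2\gamma)\le V_T(\gamma)\le3V_T(2\gamma)$. Round $1$ alone shows that $V_T(1)\ge2$. So $\gamma_T\ge2$ and $V_T(\gamma_T/2)>\gamma_T/2$, which gives the first assertion. It also gives $V_T(\gamma)>\gamma_T/2$ for every $\gamma<\gamma_T$, and the second assertion follows. ∎

**The algorithm.** Let $\lambda_t$ be the level of round $t$ under $\gamma_t$. Let $b_t$ be the least power of two that is at least $B(I_{\lambda_t}(\gamma_t)\cap[t])$. The triples $(\gamma_t,\lambda_t,b_t)$ are lexicographically non-decreasing. Fix $x_0\in\mathcal X$, and put $R_\gamma=\frac\gamma2|\cdot-x_0|^2$.

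- At the first round of a block, continue the current run of Algorithm 1 if there is one and the triple is unchanged. Otherwise, start a new run with inputs $t-1,R_{\gamma_t},\lambda_t,b_t$.
- If the triple changes at a later round of a block, stop the run. Finish the block using Lemma 9, with the stopped run's $\lambda$ and its point $c$ from Theorem 1. Call this block *interrupted*.

**Telescoping.** All rounds of a run share one triple $(\gamma,\lambda,b)$, so the hypotheses of Theorem 1 hold. Distinct runs have distinct triples. Suppose that a run, together with its finishing rounds if any, covers $u_0+1,\dots,u_1$. Adding Theorem 1 and Lemma 9, we bound its expected loss by

$$\min(F_{u_1}+R_\gamma)-\min(F_{u_0}+R_\gamma)+\frac{Cb}\lambda+C\min\Big\{\frac{B(Z)}\lambda,\sqrt{B(Z)}\Big\}. \tag{9}$$

The last term is present only if the run ends inside an interrupted block $Z$. Since $R_\gamma$ increases with $\gamma$, the differences of minima sum to at most $\min F_T+\gamma_T/2$.

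**The budgets.** Fix a value $\gamma$ that occurs, and let $t$ be the last round with $\gamma_t=\gamma$. For each $\lambda$, the budgets occurring with $(\gamma,\lambda)$ are distinct powers of two below $2B(I_\lambda(\gamma)\cap[t])$. The sum of $b/\lambda$ over the triples with this $\gamma$ is thus at most $4V_t(\gamma)\le4\gamma$. Over all triples that occur, it is at most $8\gamma_T$.

**The interrupted blocks.** Let $(\gamma',\lambda',b')$ be the triple at the last round of an interrupted block $Z$. These triples are distinct for distinct $Z$, and $B(Z)\le b'$. If $\lambda'=\lambda$, the last minimum in (9) is at most $b'/\lambda'$, and such terms sum to at most $8\gamma_T$.

Otherwise $\lambda'=\gamma'>\gamma$, because $s_{u(t)}$ is constant on $Z$. The definition of $\gamma'$ then gives $B(Z)/\gamma'\le\gamma'$, so the minimum is at most $\gamma'$. Each value $\gamma'$ is first reached in only one block, so these terms sum to at most $2\gamma_T$.

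Altogether, $\mathbb E[\mathrm{Regret}_T]\le C\gamma_T$, and Claim 10 completes the proof. ∎

### A.4 Proof of Corollary 3

If all $s_u=0$, then $V_T(\gamma)=B([T])/\gamma$, which gives part 1. In part 2, all ages are at most $n$, and at least $T/4$ rounds have age at least $n/2$. In part 3, Cauchy–Schwarz shows that the average age is at least $T/(2k)$, so $A([T])\ge dT/(2k)$. Nearly equal blocks give $A([T])\le2dT/k$.

In part 4, take a sufficiently large level $\lambda>\gamma$ that is completed before $T$. It contains $\Theta(\lambda/\mu)$ rounds, in blocks of length $\Theta(\varepsilon\lambda/\mu)$, and these lengths exceed $d$. It therefore contributes $\Theta((1+\varepsilon d)/\mu)$ to $V_T$, and the final level obeys the same upper bound. For $\gamma=1$ there are $\log_2T+O(1)$ such levels, and the small levels contribute an amount independent of $T$. This proves the upper bound. The optimal $\gamma$ is then $O_{d,\varepsilon,\mu}(\log T)$, so it merges only $o(\log T)$ levels. The lower bound follows. ∎

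## B Proofs from Section 4

We prove Theorem 4 in six steps.

**Setup.** If $T\notin U$, add it as a checkpoint with the same curvature as the previous one. This changes no age or level. Fix $\gamma=\gamma_T$, write $I_\lambda=I_\lambda(\gamma)$, and split $V_T(\gamma)=V_{\rm len}+V_{\rm age}$, where

$$V_{\rm len}=\sum_\lambda\frac{|I_\lambda|}\lambda,\qquad V_{\rm age}=\sum_\lambda\frac{A(I_\lambda)}\lambda .$$

By Claim 10, it is enough to prove that

$$C\,\mathfrak R_T(\Pi)\ge V_{\rm len}\qquad\text{and}\qquad C\,\mathfrak R_T(\Pi)\ge V_{\rm age}-10V_{\rm len}. \tag{10}$$

### Step 1: The length term

We use the lower bound of Charikar et al. (2026, Section 4) with $D=1$ and $L=\frac12$. Let $0=\tilde s_0\le\dots\le\tilde s_T$ have increments at most $\frac14$. Their result gives, for every algorithm on $[-\frac12,\frac12]$, convex $\frac12$-Lipschitz losses with cumulative curvatures $\tilde s_t$ on which the expected regret is at least

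$$\frac1C\inf_{\rho\ge0}\Big[\rho+\sum_{t=1}^T\min\Big\{\frac1\rho,\frac1{\tilde s_t}\Big\}\Big]. \tag{11}$$

In a block from $u$ to $u+N$, let $\tilde s_t=s_u$ for the first $\lfloor N/2\rfloor$ rounds, and let it then rise linearly to $s_{u+N}$. The increments are at most $2^{-11}$. Apply the one-dimensional losses to the first coordinate, and add $\frac12(\tilde s_t-\tilde s_{t-1})\sum_{i\ge2}x_i^2$. The resulting losses are $1$-Lipschitz and obey $\Pi$. The added terms can only increase the regret.

In a block of level $\lambda$, at least half of the rounds have $\tilde s_t\le s_u+1\le3\lambda$. So for $\rho\le\gamma$, the bracket in (11) is at least $V_{\rm len}/6$. For $\rho>\gamma$, it is at least $\gamma\ge V_{\rm len}$. This proves the first inequality in (10).

### Step 2: Assigning coordinates to blocks

In each $I_\lambda$, mark the $\min\{d,|I_\lambda|\}$ oldest rounds. If a block of length $N$ contains $e$ marked rounds, their ages sum to between $Ne/2$ and $Ne$. Summing over the blocks of level $\lambda$,

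$$\sum e\le d,\qquad A(I_\lambda)\le\sum Ne\le2A(I_\lambda)\le2\lambda\gamma. \tag{12}$$

Blocks with $N<10$ contribute at most $10V_{\rm len}$ to the sum of $Ne/\lambda$ over all blocks. Split the levels into ten classes according to $\log_2\lambda$ modulo $10$. Given a class $\lambda_1<\lambda_2<\cdots$, with $\lambda_1\ge\gamma$ and $\lambda_{i+1}=1024\lambda_i$, call a block *active* if its level is in the class, $N\ge10$, and $e\ge1$. Choose the class so that

$$\sum_{\text{active blocks}}\frac{Ne}\lambda\ge\frac{V_{\rm age}-10V_{\rm len}}{10}. \tag{13}$$

For an active block, define

$$\ell=\lfloor N/10\rfloor,\quad m=\min\{e,\ell\},\quad p=\lfloor\ell/m\rfloor,\quad k=\lfloor\sqrt p\rfloor,\quad g=mk,\quad r=\frac g{48\lambda}.$$

Since $\ell\ge N/20$, $m\ge e/20$ and $m\ell/8\le g^2\le m\ell$, we have

$$g\le\ell,\qquad Ne/3200\le g^2\le Ne. \tag{14}$$

Give each active block $Z$ a set of $m$ coordinates, with disjoint sets for blocks of the same level. This is possible by (12). Write $x_Z\in\mathbb R^m$ for these coordinates of $x$.

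### Step 3: The cumulative loss at checkpoints

Let $q(x)=|x|^2/2$. For an active block $Z$ of level $\lambda$, define the Huber function

$$\mathrm{Hub}_Z(x)=\int_0^{|x_Z|}\min\{768\lambda w,\,2g\}\,dw .$$

It is convex and its gradient is $768\lambda$-Lipschitz. We also regard it as a function on $\mathbb R^m$. Put

$$Y_i=\lambda_{i+1}q-\mathbf 1_{\{i\ge2\}}\lambda_iq-\sum_{Z\text{ active of level }\lambda_i}\mathrm{Hub}_Z .$$

The Huber terms here use disjoint coordinates, and $769\lambda_i\le\lambda_{i+1}$. Hence $Y_i$ is convex and non-negative, vanishes at $0$, and satisfies $|\nabla Y_i(x)|\le\lambda_{i+1}|x|$.

Let $\omega_i(s)$ be $0$ for $s\le2\lambda_i$, be $1$ for $s\ge4\lambda_i$, and be linear in between. For $s\ge0$ and $u\in U$, define

$$\Gamma_s=sq+\sum_i\omega_i(s)Y_i,\qquad W_u=\Gamma_{s_u}+\sum_{Z\text{ active},\ Z\subseteq[u]}\mathrm{Hub}_Z .$$

Our random losses will maintain the invariant

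$$F_u(x)=o_u+W_u(x-z_u)\qquad(u\in U), \tag{15}$$

starting from $o_0=0$ and $z_0=0$. We record three properties.

**(i)** $W_u$ is $s_u$-strongly convex and $W_u(0)=0$. So (15) implies that the losses obey $\Pi$.

**(ii)** For consecutive checkpoints $u$ and $u'=u+N$, the function $\Gamma_{s_{u'}}-\Gamma_{s_u}$ is non-negative. The intervals $[2\lambda_i,4\lambda_i]$ are disjoint, so its Lipschitz constant on the unit ball is at most $513(s_{u'}-s_u)\le N/4$.

**(iii)** If an active block $Z$ of level $\lambda_i$ follows checkpoint $u$, then $\omega_j(s_u)=1$ for $j<i$ and $\omega_j(s_u)=0$ for $j\ge i$. The lower levels telescope in $W_u$. What remains is $\Lambda q$ plus Huber terms that do not involve the coordinates of $Z$, where $\Lambda=s_u+\mathbf 1_{\{i\ge2\}}\lambda_i\le3\lambda_i$.

### Step 4: Lowering the minimum in an active block

Fix an active block $Z$ of level $\lambda$, running from $u$ to $u'$, and write $y=(x-z_u)_Z$. By a volume argument, the unit ball of $\mathbb R^m$ contains $2^m$ points at pairwise distance at least $\frac12$. Label them $w_\sigma$, for $\sigma\in\{\pm1\}^m$.

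The bump $\chi(y)=\frac18(1-16|y|^2)_+^2$ is supported in the ball of radius $\frac14$. It is $1$-Lipschitz and has a $16$-Lipschitz gradient. For $j\in[m]$, set

$$h_j(y)=r\sum_\sigma\sigma_j\,\chi(y/r-w_\sigma).$$

The bumps do not overlap. So $h_j$ is $1$-Lipschitz, has a $(16/r)$-Lipschitz gradient, and satisfies $h_j(rw_\sigma)=r\sigma_j/8$.

Divide the first $mp$ rounds of the block into $m$ groups of $p$ rounds. In group $j$, play $\pm h_j(y)$ with independent uniform signs until the sum of the signs reaches $\pm k$, and play $0$ afterwards. Also play $0$ in rounds $mp+1,\dots,\ell$ of the block.

Let $X_j\in[-k,k]$ be the final sum of signs in group $j$, and let $\pi_0$ be the probability of reaching $\pm k$. Clearly $\mathbb EX_j^2\ge k^2\pi_0$. Moreover, $\mathbb EX_j^2$ equals the expected number of signs drawn, which is at least $p(1-\pi_0)\ge k^2(1-\pi_0)$. Thus $\mathbb EX_j^2\ge k^2/2$, and $\mathbb E|X_j|\ge k/2$.

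These $\ell$ losses sum to $M=\sum_jX_jh_j$. The function $M$ is $g$-Lipschitz, its gradient has Lipschitz constant at most $16g/r=768\lambda$, and it vanishes for $|y|\ge5r/4$. By (iii), the part of $F_{u+\ell}$ that depends on $y$ is

$$\phi(y)=\tfrac\Lambda2|y|^2+M(y).$$

It has a global minimizer $y^*$ on $\mathbb R^m$ with $|y^*|\le2r$. Evaluating $\phi$ at $rw_\sigma$, with each $\sigma_j$ opposite in sign to $X_j$, gives

$$\mathbb E\phi(y^*)\le\frac{3\lambda r^2}2-\frac{rg}{16}=-\frac{g^2}{1536\lambda}. \tag{16}$$

Set $o_{u'}=o_u+\phi(y^*)$, and obtain $z_{u'}$ from $z_u$ by adding $y^*$ in the coordinates of $Z$. In an inactive block, set $o_{u'}=o_u$ and $z_{u'}=z_u$.

Moves at the same level $\lambda$ are orthogonal. By (12) and (14), their sum has norm at most $\sqrt{2\lambda\gamma}/(24\lambda)$. Summing over $\lambda_1,\lambda_2,\dots$ shows that $|z_u|\le\frac{\sqrt2}{24}\cdot\frac{32}{31}<\frac12$. Hence every $z_u$ lies in $\mathcal X$.

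### Step 5: Restoring convexity

In an active block, define

$$Q(x)=\mathrm{Hub}_Z(y-y^*)-\big[M(y)-M(y^*)-\langle\nabla M(y^*),y-y^*\rangle\big].$$

We have $|\nabla M(y)-\nabla M(y^*)|\le\min\{768\lambda|y-y^*|,2g\}$. Integrating along the segment from $y^*$ to $y$ shows that $Q\ge0$. The same inequality shows that $Q$ is $4g$-Lipschitz. Since $\nabla M(y^*)=-\Lambda y^*$,

$$\phi(y)+Q(x)=\phi(y^*)+\tfrac\Lambda2|y-y^*|^2+\mathrm{Hub}_Z(y-y^*). \tag{17}$$

In an inactive block, put $Q=0$ and $\ell=0$. In either case, each of the last $N-\ell$ rounds of the block uses the loss

$$f_t(x)=\frac{Q(x)+(\Gamma_{s_{u'}}-\Gamma_{s_u})(x-z_{u'})}{N-\ell}.$$

This loss is non-negative. Since $|x-z_{u'}|\le1$ on $\mathcal X$, property (ii) and (14) bound its Lipschitz constant by $(0.4N+0.25N)/(0.9N)<1$. By (iii) and (17), the invariant (15) holds at $u'$.

### Step 6: Concluding

The construction does not depend on the learner, and every realization obeys $\Pi$. Given the past, each loss is either non-negative or has mean zero at every point. So every learner has non-negative expected total loss.

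On the other hand, $\min_{\mathcal X}F_T\le F_T(z_T)=o_T$. By (16), (14) and (13),

$$\mathbb E[\mathrm{Regret}_T]\ge-\mathbb E\,o_T\ge\sum_{\text{active blocks}}\frac{g^2}{1536\lambda}\ge\frac{V_{\rm age}-10V_{\rm len}}{C}.$$

For each learner, some realization of the signs forces at least this expected regret. This proves the second inequality in (10), and with it Theorem 4. ∎
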